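# On the Modularity of Nested Justification Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Justification theory defines the semantics of rule-based languages by evaluating the branches of explanations, and nested justification systems compose such languages. Marynissen et al. (2022) gave nested systems a semantics, the *merge*, that also applies to stable and supported components. We ask whether a model of the merge is a model of its subsystems, for finite systems and tree-like justifications. It need not be. With two levels of stable components, a model can violate one of its own rules, and both model checking and the existence of a two-valued model are PSPACE-complete.

We give a complete answer for *regular* evaluations, which assign truth values according to ω-regular properties of the signs on a branch. Merging is modular, and equivalent to compression, exactly when the evaluation is prefix-independent. The published equivalence theorem lacks this hypothesis and is false without it. At every fixed depth of at least two, evaluating the merge is in P, PSPACE-complete or EXPTIME-complete, according to the residuals of the evaluation. Finally, a small change to the merge makes it modular for all evaluations and lets it capture multi-context systems over normal logic programs.

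## 1 Introduction

In *justification theory* (Denecker et al. 2015), a fact holds when it has a good explanation. An explanation is a tree of rule applications, and a *branch evaluation* decides which of its branches are acceptable. Different evaluations give the supported, Kripke-Kleene, well-founded and stable semantics of logic programs.

*Nested justification systems* arrange several rule sets in a tree, each with its own evaluation. Their original semantics, *compression*, replaces each subsystem by a summary. It requires the inner evaluations to be parametric, which rules out stable and supported subsystems. Marynissen et al. (2022) introduced *merging*, which keeps all rules and combines the evaluations. They stated that merging and compression are equivalent under mild assumptions (Theorem 6.1), and proposed merging as a way to nest stable and supported systems (Remark 6.2).

The purpose of nesting is to let a subsystem keep its meaning inside a larger system. This suggests a question that appears not to have been asked: *is a model of a nested system a model of its subsystems?*

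The answer depends on a detail of the merge. A branch may enter a subsystem, leave it, and return much later. The merge shows the subsystem's evaluation all these visits, so the subsystem can act as a memory cell. This memory changes the models, and it can be used to simulate alternating computations.

We make four contributions, all for finite systems and tree-like justifications.

1. We show that merging is *not modular* for stable or supported subsystems. Model checking and the existence of a two-valued model are PSPACE-complete already at depth two. For an unnested normal program, these problems are in P and NP-complete, respectively (Marek and Truszczyński 1991).
2. For regular evaluations, we show that *prefix-independence* is the exact condition both for modularity and for equivalence with compression.
3. For regular evaluations and fixed depth, we prove a *trichotomy* between P, PSPACE-complete and EXPTIME-complete.
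4. We define a *resetting* merge. It is modular for all evaluations, and can be evaluated in polynomial time at fixed depth for regular, stable and supported ones. It captures the equilibria of multi-context systems whose contexts are normal programs and whose bridge rules add atoms.

**Outline of the paper:** Section 2 fixes the definitions. Section 3 presents the failures of modularity. Section 4 introduces resetting and derives the exact criterion. Section 5 treats complexity, and Section 6 treats multi-context systems. Section 7 discusses related work. The proofs are in the appendices.

## 2 Preliminaries

We follow Marynissen et al. (2022). A *fact space* is a finite set $\mathcal F$ with a complement operation $\sim$. It contains the *logical facts* $\mathbf f<\mathbf u<\mathbf t$, where ${\sim}\mathbf t=\mathbf f$ and ${\sim}\mathbf u=\mathbf u$. A set of non-logical facts, closed under $\sim$, is *defined*, and the other facts are *open*. Each defined fact $x$ has one or more rules $x\gets A$ with $\emptyset\ne A\subseteq\mathcal F$. It also has a sign, $+$ or $-$, opposite to the sign of ${\sim}x$.

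A *justification* for $x$ is a tree with root labelled $x$. Its leaves are the nodes with open labels. The labels of the children of any other node form the body of a rule for that node's label. Its *branches* are the label sequences of the maximal paths from the root.

A *branch evaluation* $\mathcal B$ maps branches to facts. We assume throughout that $\mathcal B({\sim}\mathbf b)={\sim}\mathcal B(\mathbf b)$. We also assume that finite branches are mapped to their last element, which the merge imposes in any case. The five *standard* evaluations treat an infinite branch $x_0x_1\cdots$ as follows.

- $\mathcal B_{\rm KK}$ returns $\mathbf u$.
- $\mathcal B_{\rm wf}$ returns $\mathbf f$ for a positive tail, $\mathbf t$ for a negative tail, and $\mathbf u$ otherwise.
- $\mathcal B_{\rm cwf}$ does the same with $\mathbf t$ and $\mathbf f$ exchanged.
- $\mathcal B_{\rm sp}$ (supported) returns $x_1$.
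- $\mathcal B_{\rm st}$ (stable) returns the first fact whose sign differs from that of $x_0$. If there is none, it agrees with $\mathcal B_{\rm wf}$.

An evaluation is *prefix-independent* if $\mathcal B(x_0x_1\cdots)=\mathcal B(x_1x_2\cdots)$ for all infinite branches. It is *regular* if it maps each infinite branch with sign word $w$ to $\beta(w)$, for a function $\beta:\{+,-\}^\omega\to\{\mathbf f,\mathbf u,\mathbf t\}$ with ω-regular preimages. The first three standard evaluations have both properties, and the last two have neither.

A *justification system* consists of rules and an evaluation. An *interpretation* $\mathcal I$ maps facts to logical facts, commutes with $\sim$, and fixes the logical facts. It is *two-valued* if it maps only $\mathbf u$ to $\mathbf u$. The *supported value* of a defined fact is

$$\mathrm{SV}(x,\mathcal I)=\max_{J}\ \min_{\mathbf b}\ \mathcal I(\mathcal B(\mathbf b)),$$

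where $J$ ranges over the justifications for $x$ and $\mathbf b$ over the branches of $J$. The inner minimum is the *value* of $J$. A *model* satisfies $\mathrm{SV}(x,\mathcal I)=\mathcal I(x)$ for all defined $x$. Two systems are *equivalent* if they have the same supported values.

We often argue with a game. Starting from $x$, player T chooses a rule for the current fact, and player F chooses the next fact from its body. The *outcome* of the resulting branch $\mathbf b$ is $\mathcal I(\mathcal B(\mathbf b))$. The best outcome that T can guarantee is $\mathrm{SV}(x,\mathcal I)$ (Marynissen et al. 2020, Theorem 5.8).

We write $x:=y_1\wedge\dots\wedge y_n$ for the rule $x\gets y_1,\dots,y_n$ together with the $n$ rules ${\sim}x\gets{\sim}y_i$. The notation $x:=y_1\vee\dots\vee y_n$ is dual. If all rules have these forms, a strategy for one player from $x$ is also a strategy for the other player from ${\sim}x$, with complemented outcomes. We refer to this as *duality*.

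A *nested system* $\mathcal{JS}$ is a finite tree of *components*. Each defined fact belongs, with its complement and its rules, to one component. Each component has its own evaluation. A rule may mention open facts and facts of its own component, of ancestors and of descendants. The *depth* is the number of levels of the tree. The *subsystems* $\mathcal{JS}^1,\dots,\mathcal{JS}^k$ are the subtrees at the children of the root. The root facts are open in each of them.

A branch can enter or leave the subtree of a component only through a proper ancestor of that component. Hence an infinite branch has a unique highest component that it visits infinitely often, and it eventually stays in the subtree of that component. We call this component *dominant*.

**Definition 2.1** (Marynissen et al. 2022). The system $\mathrm{Merge}(\mathcal{JS})$ has the rules of all components. It evaluates an infinite branch by deleting all facts outside the dominant component and applying that component's evaluation.

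**Definition 2.2** (Denecker et al. 2015; Marynissen et al. 2022). Suppose all non-root evaluations map infinite branches to logical facts. The system $\mathrm{Compress}(\mathcal{JS})$ is defined inductively. It has the evaluation of the root and two kinds of rules.

- For each justification for $y$ in $\mathrm{Compress}(\mathcal{JS}^i)$, there is a *flattened* rule $y\gets A$, where $A$ is the set of facts to which its branches are evaluated.
- The *unfolded* rules arise from the root's rules by replacing each body fact defined in a subsystem by the body of one of its flattened rules.

## 3 Modularity of the Merging-based Semantics

**Definition 3.1.** Merge is *modular* on $\mathcal{JS}$ if every model of $\mathrm{Merge}(\mathcal{JS})$ restricts to a model of $\mathrm{Merge}(\mathcal{JS}^i)$ for every $i$.

We begin with an evaluation for which the failure is easy to see.

**Example 3.2.** Let $\mathcal B_{\rm first}$ map an infinite branch to $\mathbf f$ if its first fact is positive, and to $\mathbf t$ otherwise. For positive $r,r',p,q$, consider

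$$\mathcal B_{\rm KK}:\Big\{\ r:=p;\quad r':={\sim}q;\quad \mathcal B_{\rm first}:\{\ p:=r';\quad q:=q\ \}\ \Big\}.$$

The only branch from $r$ is $r\,p\,r'\,{\sim}q\,{\sim}q\cdots$. The merge evaluates its projection $p\,{\sim}q\,{\sim}q\cdots$ to $\mathbf f$. In the unique model of the merge, $r$ and $p$ are false and $r'$ is true, which violates the rule $p\gets r'$. The compression has the rules $r\gets r'$ and $r'\gets\mathbf t$, so it makes $r$ true.

Both evaluations in this example map finite branches to their last element and infinite branches to logical facts. The example therefore refutes Theorem 6.1 of Marynissen et al. (2022) as stated. Their proof that shrinking preserves values identifies the projection of a branch onto a subsystem with its last visit to that subsystem. Here these are $p\,{\sim}q\,{\sim}q\cdots$ and ${\sim}q\,{\sim}q\cdots$.

**Proposition 3.3.** *Let $\mathcal B$ be regular and not prefix-independent. There is a system with two components, both using $\mathcal B$, on which Merge is neither modular nor equivalent to Compress.*

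For stable and supported components, a counterexample is harder to find. These evaluations return a fact of the branch, and in a model the value of that fact must be justified in turn. The next example meets all these obligations at once by placing the facts on a cycle.

**Example 3.4.** Take indices modulo 4. The root defines positive facts $g_i$ and $e_i$. It has four children $C_i$. The child $C_i$ defines a positive fact $s_i$, a negative fact $d_i$, and a fact $\ell_i$ that is positive for even $i$ and negative for odd $i$. The rules are

$$s_i:=g_{i-1},\qquad g_i:=d_i,\qquad d_i:=e_i,\qquad \ell_i:=\ell_i,$$

$$e_i:=\ell_i\vee s_{i+2}\quad(i\text{ even}),\qquad e_i:=\ell_i\wedge s_{i+2}\quad(i\text{ odd}).$$

A play follows the cycle

$$s_1\,g_0\,d_0\,e_0\ \ s_2\,g_1\,d_1\,e_1\ \ s_3\,g_2\,d_2\,e_2\ \ s_0\,g_3\,d_3\,e_3\ \ s_1\cdots$$

until a player leaves it at some $e_i$ for the loop $\ell_i$. For even $i$, let $\mathcal I_0$ make $s_i,g_i,d_i,e_i$ true and $\ell_i$ false. For odd $i$, let it assign the opposite values.

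Leaving at $e_i$ wins for the player who chooses there, provided the play has passed $s_i$ and then $d_i$. The players are thus in a race, whose winner depends on the starting point. The order of the cycle ensures that the race from each $d_i$ confirms the value assumed for $d_i$.

**Theorem 3.5.** *In Example 3.4, let each child use $\mathcal B_{\rm st}$ or $\mathcal B_{\rm sp}$, and let the root use any evaluation. Then $\mathcal I_0$ is a two-valued model of the merge. It does not restrict to a model of any child.*

In this model, $s_1$ is false although the body of $s_1\gets g_0$ is true. Likewise, $s_0$ is true although its only rule, $s_0\gets g_3$, has a false body.

## 4 Resetting-based Semantics for Nested Systems

Both failures come from earlier visits to a subsystem. We remove them by letting a component forget its past whenever the branch passes through one of its proper ancestors.

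**Definition 4.1.** The *final visit* of an infinite branch is the suffix after the last fact that belongs to a proper ancestor of its dominant component. If there is no such fact, it is the whole branch. The system $\mathrm{Reset}(\mathcal{JS})$ is defined like $\mathrm{Merge}(\mathcal{JS})$, except that only the final visit is projected onto the dominant component.

Resetting keeps the original rules, so it has the same justifications as merging. It is modular without any further condition on the evaluations.

**Theorem 4.2.** *An interpretation $\mathcal I$ is a model of $\mathrm{Reset}(\mathcal{JS})$ if and only if it restricts to a model of each $\mathrm{Reset}(\mathcal{JS}^i)$ and $\mathrm{SV}_{\mathrm{Reset}(\mathcal{JS})}(r,\mathcal I)=\mathcal I(r)$ for every root fact $r$.*

It also agrees with compression in cases, such as Example 3.2, where merging does not.

**Theorem 4.3.** *Suppose all non-root evaluations of $\mathcal{JS}$ map infinite branches to logical facts.*

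1. *If all non-leaf components have prefix-independent evaluations, then $\mathrm{Reset}(\mathcal{JS})$ and $\mathrm{Compress}(\mathcal{JS})$ are equivalent.*
2. *If $\mathcal{JS}$ has depth two, they give the same supported values to root facts.*

The projection of the final visit is a suffix of the projection of the whole branch, and the two are equal when the root is dominant. So Merge and Reset coincide whenever all non-root evaluations are prefix-independent. Together with Proposition 3.3, the two theorems give an exact criterion.

**Corollary 4.4.** *For a regular evaluation $\mathcal B$, the following are equivalent.*

1. *$\mathcal B$ is prefix-independent.*
2. *Merge is modular on every system whose components all use $\mathcal B$.*
3. *Merge and Compress are equivalent on every such system.*

**Remark 4.5.** The applications of Marynissen et al. (2022) to aggregates and fixpoint definitions use only $\mathcal B_{\rm KK}$, $\mathcal B_{\rm wf}$ and $\mathcal B_{\rm cwf}$ below the root. Merge and Reset coincide there, so our counterexamples do not affect these applications.

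## 5 Complexity of Merging and Resetting

We now determine how much the memory of the merge can compute. In all decision problems, the rules for facts of both signs are listed in the input.

Let $\beta$ describe a regular evaluation. For a finite sign word $u$, the *residual* $\beta_u$ is the function $w\mapsto\beta(uw)$. There are finitely many residuals. We say that $\beta_{uv}$ is *reachable* from $\beta_u$. The evaluation is prefix-independent exactly when it has one residual.

**Theorem 5.1.** *Fix a regular evaluation $\mathcal B$ and a depth $d\ge2$. Consider systems of depth at most $d$ whose components all use $\mathcal B$ and whose open facts are logical. Deciding whether a given fact has supported value $\mathbf t$ in the merge is*

1. *in P, if $\mathcal B$ has one residual;*
2. *PSPACE-complete, if it has several residuals and no two distinct ones are reachable from each other;*
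3. *EXPTIME-complete, otherwise.*

*Hardness holds for root facts of systems of depth two.*

The supported value here does not depend on the interpretation. In the three cases, a component has no memory, a memory that can change a bounded number of times, or a memory that can be rewritten indefinitely.

**Example 5.2.** The residuals of $\mathcal B_{\rm first}$ are $\beta$ itself and two constants, so it belongs to case 2. Now let $\mathcal B$ agree with $\mathcal B_{\rm wf}$ when the longest tail of constant sign starts at an even position, and with $\mathcal B_{\rm cwf}$ on all other branches. Then $\beta_{-}=\beta_{---}\ne\beta_{--}$, so $\mathcal B$ belongs to case 3.

For stable and supported components, hardness of supported values under an arbitrary interpretation would say little about models. A reduction must use an interpretation that is confirmed at every fact. Example 3.4 makes this possible. We offer T an escape to $g_0$, which justifies the auxiliary facts of the reduction. We then start the main computation in $C_1$, which turns that escape into a loss.

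**Theorem 5.3.** *For nested systems of unrestricted depth whose components use standard evaluations, the following problems are PSPACE-complete:*

1. *deciding whether a given interpretation is a model of the merge;*
2. *deciding whether the merge has a two-valued model.*

*Both are already hard at depth two, with a stable root and with children that are all stable or all supported.*

Unless NP = PSPACE, there is thus no polynomial-time translation from merged stable systems to normal programs that preserves the existence of two-valued models. Resetting removes this cost at every fixed depth.

**Proposition 5.4.** *Fix a depth and finitely many evaluations, each regular or standard. Then supported values in $\mathrm{Reset}(\mathcal{JS})$ can be computed in polynomial time. Hence model checking is in P and the existence of a two-valued model is in NP.*

Combined with Theorem 4.3(2), this gives an unconditional separation. For an evaluation in case 3 of Theorem 5.1, root facts at depth two can be evaluated in polynomial time under compression. Under merging they cannot, since P ≠ EXPTIME.

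## 6 Application to Multi-Context Systems

Marynissen et al. (2022) ask whether a class of rule-based multi-context systems can be translated into nested justification systems. Resetting gives such a translation.

We consider finite normal programs $P_1,\dots,P_k$, the *contexts*, over disjoint vocabularies. They are linked by finitely many *bridge rules*, each with a context atom as its head and a set of context literals as its body. A set $M$ of atoms is an *equilibrium* if, for each $j$, its restriction to context $j$ is a stable model of $P_j$ extended with the heads, in that context, of the bridge rules whose bodies hold in $M$ (Brewka and Eiter 2007).

For each context atom $a$, introduce a root atom $\hat a$. The root uses $\mathcal B_{\rm sp}$. It has the rule $\hat a\gets\mathbf f$, and a rule $\hat a\gets A$ for each bridge rule $a\gets A$. Child $j$ uses $\mathcal B_{\rm st}$. It has the rules of $P_j$, and a rule $a\gets\hat a$ for each of its atoms. Atoms are positive, and empty bodies are replaced by $\mathbf t$. The rules for ${\sim}x$ are obtained by complementation: choose one fact from every body for $x$, and complement the chosen facts.

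**Theorem 6.1.** *For this system $\mathcal{JS}$, taking the set of true context atoms is a bijection from the two-valued models of $\mathrm{Reset}(\mathcal{JS})$ to the equilibria.*

By Theorem 3.5, merging a supported root with stable children does not in general even give each child one of its own models.

## 7 Conclusion, in View of Related Work

A model of a merged system need not be a model of its parts. For regular evaluations, we determined exactly when it always is, and we classified the complexity of merging at fixed depth. For stable and supported components, we showed that merging violates rules and is PSPACE-complete. Resetting restores modularity and keeps the explanations that motivated the merge.

The closest work is that of Marynissen et al. (2022). The proof of Theorem 4.3 uses their shrinking and expanding constructions, which are correct for resetting under the stated hypotheses. Theorem 4.2 is in the spirit of the module theorem of Oikarinen and Janhunen (2008), which concerns the stable models of an unnested union of programs.

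In infinite games, the analogue of the merge is the lexicographic product of objectives. Ohlmann (2023) and Casares and Ohlmann (2022) study it for prefix-independent objectives. Our results describe what this construction does outside that class. Forgetting earlier calls to a module also appears, as a restriction on strategies, in the work of Alur et al. (2006). Recording a quantified assignment in the history of a play is a standard device, used for example by Fijalkow and Horn (2010). The additional step in Theorem 5.3 is to make the recorded values part of a model.

We leave open the complexity of resetting at unbounded depth, and a modularity criterion for arbitrary non-parametric evaluations.

## Appendix A Proofs for Section 3

A *lasso* for a sign word $w=w_1w_2^\omega$ consists of new facts $y_0,\dots,y_n$ whose signs spell $w_1w_2$, with $y_j:=y_{j+1}$ for $j<n$ and $y_n:=y_{|w_1|}$. The only branch from $y_0$ has sign word $w$.

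*Proof of Proposition 3.3.* For some sign $\sigma$, the ω-regular set $\{w\mid\beta(\sigma w)\ne\beta(w)\}$ is nonempty. It therefore contains an ultimately periodic word $w$. Let the child contain a lasso for $w$ and a fact $p:=r'$ of sign $\sigma$. Let the root define $r:=p$ and $r':=y_0$.

Every defined fact has exactly one branch, which is evaluated to a logical fact. So the merge has exactly one model. In it, $r$ and $p$ have value $\beta(\sigma w)$, and $r'$ has value $\beta(w)$. In the child $r'$ is open, so each model of the child gives $p$ and $r'$ the same value. In the compression, the rules for $r$ and $r'$ are $r\gets r'$ and $r'\gets\beta(w)$, so $r$ has supported value $\beta(w)$. ∎

*Proof of Theorem 3.5.* Let $\tau_i$ be $\mathbf t$ for even $i$ and $\mathbf f$ for odd $i$. Let *player $i$* be the one who chooses at $e_i$, namely T for even $i$ and F for odd $i$. A play that leaves the cycle at $e_i$ has dominant component $C_i$. We need two cases.

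- **(A1)** The only fact of $C_i$ seen before leaving is $d_i$. The branch is evaluated to $\ell_i$, except under $\mathcal B_{\rm st}$ with odd $i$, where it is evaluated to $\mathbf t$. In each case the outcome is ${\sim}\tau_i$.
- **(A2)** The facts of $C_i$ seen before leaving are one positive fact followed by $d_i$. Both evaluations return $d_i$, and the outcome is $\tau_i$.

From $s_i$, the play runs through $g_{i-1},d_{i-1},e_{i-1}$. If the opponent of player $i$ leaves there, the outcome is ${\sim}\tau_{i-1}=\tau_i$ by (A1). Otherwise the play continues through $s_{i+1},g_i,d_i,e_i$. Player $i$ then leaves and obtains $\tau_i$ by (A2). Under this strategy, only $C_{i-1}$ or $C_i$ can be dominant.

From $g_i$, $d_i$ or $e_i$, player $i$ moves to $s_{i+2}$ and follows the strategy from there. Only $C_{i+1}$ or $C_{i+2}$ can then be dominant, and neither was visited before $s_{i+2}$. The outcome is therefore $\tau_{i+2}=\tau_i$.

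The only play from $\ell_i$ has outcome ${\sim}\tau_i$. Duality covers the complements, so $\mathcal I_0$ is a model. The root is never dominant under these strategies, so its evaluation is irrelevant.

Finally, $g_{i-1}$ is open in $C_i$. Every model of $C_i$ thus gives $s_i$ and $g_{i-1}$ the same value, which $\mathcal I_0$ does not. ∎

## Appendix B Proofs for Section 4

Write $\mathcal B^\circ$ for the evaluation of $\mathrm{Reset}(\mathcal{JS})$. Definition 4.1 gives the following for a suffix $\mathbf b'$ of a branch $\mathbf b$.

- **(B1)** Let $\mathbf b'$ start with a root fact. If no root fact precedes $\mathbf b'$, or if $\mathbf b$ visits the root only finitely often, then $\mathcal B^\circ(\mathbf b)=\mathcal B^\circ(\mathbf b')$.
- **(B2)** Let $\mathbf b'$ be a branch of $\mathcal{JS}^i$ without root facts. If it equals $\mathbf b$ or directly follows a root fact, then $\mathcal B^\circ(\mathbf b)$ is the evaluation of $\mathbf b'$ in $\mathrm{Reset}(\mathcal{JS}^i)$.

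An *excursion* is a justification in some $\mathrm{Reset}(\mathcal{JS}^i)$. Its leaves may be labelled by root facts.

*Proof of Theorem 4.2.* Both sides of the equivalence require $\mathrm{SV}(r,\mathcal I)=\mathcal I(r)$ for all root facts $r$, so assume this. Let $x$ be defined in $\mathcal{JS}^i$.

A justification for $x$ in $\mathrm{Reset}(\mathcal{JS})$ is an excursion with a justification attached at each leaf labelled by a root fact. By (B1), a branch through such a leaf $r$ is evaluated like its suffix from $r$. The attached justifications can be chosen independently, and the best one at $r$ has value $\mathcal I(r)$. This is also the outcome in $\mathcal{JS}^i$ of the branch ending at $r$. By (B2), the remaining branches are evaluated as in $\mathcal{JS}^i$. Hence $x$ has the same supported value in $\mathrm{Reset}(\mathcal{JS})$ and in $\mathrm{Reset}(\mathcal{JS}^i)$. ∎

*Proof of Theorem 4.3.* For (1), we prove the following by induction on depth. For every defined $x$ and every $S\subseteq\mathcal F$, there is a justification for $x$ with all branches evaluated into $S$ in the compression if and only if there is one under resetting. Taking $S=\{y\mid\mathcal I(y)\ge v\}$ for each truth value $v$ gives equivalence.

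Depth one is trivial. For the step, let $\mathrm{ev}(E)$ be the set of facts to which the branches of an excursion $E$ are evaluated. It consists of open facts of $\mathcal{JS}$ and root facts, and its root facts label leaves of $E$. By induction, each flattened body for $y$ contains $\mathrm{ev}(E)$ for some excursion $E$ for $y$. Conversely, for each excursion $E$ for $y$, the set $\mathrm{ev}(E)$ contains a flattened body for $y$.

*Expanding.* Take a justification $J$ in the compression. At a node labelled by a root fact, replace the unfolded rule by its original. At each body fact defined in a subsystem, attach an excursion $E$ with $\mathrm{ev}(E)$ inside the flattened body that was used. At each next root fact, continue from the child in $J$ with that label.

*Shrinking.* Take a justification $J$ under resetting. At a node labelled by a root fact, unfold its rule. For each body fact defined in a subsystem, use a flattened body inside $\mathrm{ev}(E)$, where $E$ is the excursion of $J$ at a child with that label. Each root fact in the new body labels a node at which $J$ next visits the root. Continue from one such node.

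If $x$ is not a root fact, both constructions start with the corresponding exchange of one flattened rule and one excursion.

In both directions, each branch of the new justification is matched by a branch of $J$ with the same sequence of root facts and the same evaluation. Indeed, if the sequence is finite, the compressed branch ends in the open fact to which the other branch is evaluated, by (B2). If it is infinite, both are evaluated by applying the root evaluation to this sequence. The only difference is that compression puts $x$ in front when $x$ is not a root fact, and prefix-independence makes this harmless.

For (2), the subsystems have depth one and $x$ is a root fact, so prefix-independence is never used. ∎

## Appendix C Proofs for Section 5

### C.1 Upper Bounds

A parity game with $N$ positions and $q$ priorities can be solved in time $N^{O(q)}$, and in space polynomial in its size, by the recursive algorithm of Zielonka (1998).

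Given $\mathcal I$, read a defined fact $x$ as the letter $(\mathrm{sgn}\,x,\mathcal I(x))$. For a regular or standard evaluation, the outcome of an infinite branch is a function $\gamma$ of its letters, with ω-regular preimages. For a regular evaluation, $\gamma$ has the same residual structure as $\beta$.

For $\mathcal B_{\rm st}$, the residuals are $\gamma$, two residuals for nonempty words of constant sign, and three constants. For $\mathcal B_{\rm sp}$, they are $\gamma$, one residual for words of length one, and three constants. In neither case are two distinct residuals reachable from each other.

It suffices to decide $\mathrm{SV}(x,\mathcal I)\ge v$ for $v\in\{\mathbf u,\mathbf t\}$. For each residual $\delta$, fix a deterministic parity automaton for $\{w\mid\delta(w)\ge v\}$. It accepts when the least transition priority seen infinitely often is even. Let the constant $c$ bound the numbers of states and residuals, and let all priorities lie in $\{0,\dots,2p-1\}$. Let $k$ be the number of components.

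**The product game.** Extend the positions of the game by one automaton state per component. When the play reaches a fact of a component on level $j$, that component's automaton reads the fact, and its priority is increased by $2pj$. The least priority seen infinitely often then comes from the dominant component. A play that ends in an open fact $y$ is won by T if $\mathcal I(y)\ge v$.

This parity game decides $\mathrm{SV}(x,\mathcal I)\ge v$ for the merge. At depth $d$ it has $O(d)$ priorities and is larger than the original game by a factor of at most $c^k$. This proves the EXPTIME bound in Theorem 5.1.

**The product game with resets.** Now also reset the automata of all proper descendants whenever a component is visited. The dominant component's automaton is reset finitely often and then reads the projection of the final visit. So this game decides $\mathrm{SV}(x,\mathcal I)\ge v$ for Reset.

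A play leaves a subtree only through a proper ancestor. Hence all automata off the path from the root to the current component are in their initial state. The factor $c^k$ drops to $c^d$. This proves Proposition 5.4. It also proves Theorem 5.1(1), since Merge and Reset coincide in that case.

**Polynomial space.** Suppose no two distinct residuals are reachable from each other. After a finite play in the merge, let $\rho$ list, for each component $C$, the residual $\rho_C$ reached by the facts of $C$ seen so far. The remaining game depends only on the current fact $x$ and on $\rho$. Along any play, $\rho$ changes at most $ck$ times.

To solve $(x,\rho)$, consider each defined fact $y$ whose letter changes $\rho$, say to $\rho^y$, and solve $(y,\rho^y)$ recursively. Make these facts terminal, with the computed winners. T wins from $(x,\rho)$ exactly when T wins this truncated game, by restricting or concatenating strategies.

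In an infinite play of the truncated game, every letter read by a component $C$ fixes $\rho_C$. So $\rho_C$ takes the same value on the projection onto $C$ and on each of its suffixes. We may therefore solve the truncated game by the product with resets, using the automaton for $\rho_C$ at $C$. At fixed depth this product has polynomial size. The recursion has depth at most $ck$ and stores polynomially many bits per call. This proves the upper bound in Theorem 5.1(2).

For a standard evaluation, restrict a residual to the letters that fix it. Its threshold conditions are then constant, Büchi or co-Büchi conditions on single letters, so one-state automata suffice. The product then has polynomial size at any depth, and supported values are computable in polynomial space. Checking every fact, and enumerating interpretations, gives both upper bounds in Theorem 5.3. ∎

### C.2 Lower Bounds in Theorem 5.1

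Choose two distinct residuals $\beta_{u_1}$ and $\beta_{u_0}$. In case 3, choose them reachable from each other. They differ on an ultimately periodic word $w$. After exchanging them or flipping all signs if necessary, we have

$$\beta(u_1w)=\mathbf t\ne\beta(u_0w).$$

Each child below contains a lasso for $w$. To *write* a word into a child means to pass through a chain of new facts of that child, whose signs spell the word, and then to return to a new root fact. Each fact on the chain is defined by $:=$ as the next one. All other facts below belong to the root.

**Case 2.** Let $\Phi=Q_1v_1\cdots Q_nv_n\,\varphi$ be a quantified Boolean formula, where $\varphi$ is a nonempty conjunction of nonempty clauses. For each literal $L$, take a child $C_L$ whose lasso starts at $\ell_L$.

Define $c_j$ as a disjunction if $Q_j=\exists$ and as a conjunction otherwise. It has one alternative for each literal $L$ of $v_j$. This alternative writes $u_1$ into $C_L$, writes $u_0$ into $C_{\neg L}$, and proceeds to $c_{j+1}$. Define $c_{n+1}$ as the conjunction of one fact for each clause $K$, with $K:=\bigvee_{L\in K}\ell_L$.

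Every play from $c_1$ ends in the lasso of some $C_L$, and its outcome is $\mathbf t$ exactly when $L$ was chosen. So $c_1$ has supported value $\mathbf t$ exactly when $\Phi$ is true.

**Case 3.** Call a child *on* if the word written into it so far has residual $\beta_{u_1}$, and *off* if it has residual $\beta_{u_0}$. There are words $z_{\rm on}$ and $z_{\rm off}$ that take a child from off to on and from on to off.

Alternating polynomial space equals EXPTIME (Chandra et al. 1981). Fix an alternating polynomial-space machine for an EXPTIME-complete language. We may assume that all its computations halt, that every non-halting state has a transition on every symbol, and that a move off the available tape leaves the head in place.

For each cell $h$ and symbol $a$, take a child $C_{h,a}$ whose lasso starts at $\ell_{h,a}$. The start fact writes $u_1$ into the children that describe the initial tape and $u_0$ into the others. It then proceeds to $c_{q_0,1}$, where $q_0$ is the initial state. Put $c_{q,h}:=\mathbf t$ for accepting $q$ and $c_{q,h}:=\mathbf f$ for rejecting $q$. Otherwise put

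$$c_{q,h}:=\bigvee_a c_{q,h,a},\qquad c_{q,h,a}:=\ell_{h,a}\wedge m_{q,h,a}.$$

The fact $m_{q,h,a}$ is a disjunction if $q$ is existential and a conjunction otherwise. It has one alternative for each transition from $(q,a)$, say with new state $q'$, written symbol $a'$ and new head position $h'$. This alternative writes $z_{\rm off}$ into $C_{h,a}$, writes $z_{\rm on}$ into $C_{h,a'}$, and proceeds to $c_{q',h'}$.

Thus T claims which symbol is scanned, and F may challenge the claim by entering the lasso. As long as all earlier claims were correct, $C_{h,a}$ is on if cell $h$ holds $a$, and off otherwise. A challenge then has outcome $\mathbf t$ exactly when the current claim is correct.

If the machine accepts, T makes correct claims, follows an accepting strategy, and obtains $\mathbf t$. If it rejects, F follows a rejecting strategy and challenges the first incorrect claim, so the outcome is not $\mathbf t$. Both reductions take polynomial time. ∎

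### C.3 Lower Bounds in Theorem 5.3

Let the root use $\mathcal B_{\rm st}$, and let the children all use $\mathcal B_{\rm st}$ or all use $\mathcal B_{\rm sp}$. Let $\Phi$ be as in Section C.2.

**Model checking.** Start from Example 3.4. For each literal $L$, add a child $C_L$ with positive facts $m_L,\ell_L$ and a negative fact $n_L$:

$$m_L:=n_L,\qquad n_L:=r_L,\qquad \ell_L:=\ell_L.$$

Add the following positive root facts. Here $r_L$ is defined for each literal $L$ of $v_j$, and $K$ ranges over the clauses.

$$c_j:=\begin{cases}m_{v_j}\vee m_{\neg v_j}&\text{if }Q_j=\exists,\\ m_{v_j}\wedge m_{\neg v_j}&\text{if }Q_j=\forall,\end{cases}\qquad r_L:=g_0\vee c_{j+1},$$

$$c_{n+1}:=\bigwedge_K K,\qquad K:=g_0\vee\bigvee_{L\in K}\ell_L.$$

Finally, add a positive fact $x:=c_1$ to the child $C_1$ of Example 3.4. Let $\mathcal I_\Phi$ extend $\mathcal I_0$ by making each $\ell_L$ false and the other facts just introduced true. We show that $\mathcal I_\Phi$ is a model exactly when $\Phi$ is true.

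The facts of Example 3.4 cannot reach the new facts, so they keep their supported values. Each $\ell_L$ has supported value $\mathbf f$. From $c_j$, $m_L$, $n_L$, $r_L$ or $K$, player T moves to $g_0$ at the first opportunity. None of $C_0,\dots,C_3$ has been visited at that point, so T obtains $\mathbf t$ as in the proof of Theorem 3.5. By duality, only $x$ and ${\sim}x$ remain to be checked.

A play from $x$ starts with one positive fact of $C_1$. If T ever moves to $g_0$, then F follows the strategy used from $s_1$, with $x$ in the role of $s_1$. By (A1) and (A2), the outcome is $\mathbf f$.

Otherwise the play chooses an assignment, a clause and a literal $L$, and ends in the loop $\ell_L$. If $L$ was chosen in the assignment, the projection onto $C_L$ is $m_L\,n_L\,\ell_L\,\ell_L\cdots$, and the outcome is $\mathcal I_\Phi(n_L)=\mathbf t$. If not, the projection is $\ell_L\,\ell_L\cdots$, and the outcome is $\mathbf f$. So T can guarantee $\mathbf t$ from $x$ exactly when $\Phi$ is true. In that case, duality gives ${\sim}x$ the supported value $\mathbf f$.

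**Existence of a two-valued model.** Let $Y$ be the set of facts on the left of a $:=$ in this construction, including those of Example 3.4. For each $y\in Y$, add a positive root fact $y':=y$. Let $y^*$ be $y'$ if $\mathcal I_\Phi(y)=\mathbf f$, and ${\sim}y'$ otherwise. Add a new child with a positive fact

$$k_y:={\sim}k_y\wedge y^*.$$

Branches from $y$ stay in $Y$, and all root facts in $Y$ are positive. As the root uses $\mathcal B_{\rm st}$, putting $y'$ in front of such a branch does not change its evaluation. So $y'$ and $y$ have the same supported value, and so do their complements.

Let $\mathcal I$ be a two-valued model, and suppose $\mathcal I(y^*)=\mathbf t$. A play that leaves the child of $k_y$ never returns, and is evaluated like its suffix outside that child. So leaving is worth $\mathbf t$ when F does it at $k_y$, and $\mathbf f$ when T does it at ${\sim}k_y$. Neither player gains by leaving. The play that stays forever has outcome $\mathcal I({\sim}k_y)$. Hence $\mathcal I(k_y)=\mathrm{SV}(k_y,\mathcal I)={\sim}\mathcal I(k_y)$, a contradiction.

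Thus every $y^*$ is false, and $\mathcal I$ agrees with $\mathcal I_\Phi$ on $Y$. Then $\mathcal I_\Phi$ is a model of the first system, so $\Phi$ is true.

Conversely, suppose $\Phi$ is true. Extend $\mathcal I_\Phi$ by giving each $y'$ the value of $y$ and making each $k_y$ false. This is a model, since F can move from $k_y$ to the false fact $y^*$, and T can move from ${\sim}k_y$ to the true fact ${\sim}y^*$. ∎

## Appendix D Proof of Theorem 6.1

The equilibria correspond bijectively to the two-valued interpretations $\mathcal I$ with the following properties.

- **(a)** Each $\hat a$ is true exactly when one of its bodies is true.
- **(b)** The true atoms of context $j$ form a stable model of $P_j$ extended with those of its atoms $a$ for which $\hat a$ is true.

We show that these are the two-valued models of $\mathrm{Reset}(\mathcal{JS})$. We use two facts about complementation. First, in a two-valued interpretation, ${\sim}x$ has a rule with a true body exactly when $x$ has none. Second, for an evaluation that respects negation, $\mathrm{SV}(x,\mathcal I)\le{\sim}\mathrm{SV}({\sim}x,\mathcal I)$ (Marynissen and Bogaerts 2022, Proposition 5.3).

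*From (a) and (b) to a model.* For each true defined fact, choose a rule with a true body. For a true context atom, choose one that first derives it in the least-model computation of the reduct. Unravelling these choices gives justifications in which all labels are true.

A finite branch, or a branch dominated by the root, is evaluated to one of its labels. A branch dominated by a child has a final visit that is not entirely positive, because the derivation stages would decrease forever. It is thus evaluated to one of its labels or to $\mathbf t$. So true facts have supported value $\mathbf t$. By the second fact above, false facts have supported value $\mathbf f$.

*From a model to (b).* By Theorem 4.2, a model $\mathcal I$ restricts to a model of each child. We argue inside one child.

Suppose a rule for an atom $a$ has a true body, and attach justifications of value $\mathbf t$ to its defined body facts. Each resulting branch $a\,y\cdots$ is evaluated either to $y$ or like its suffix from $y$. So $a$ is true. Hence the true atoms include the least model of the reduct.

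Now let $a$ be true, with a justification of value $\mathbf t$. Cut each branch at its first negative defined fact or open fact. The remaining tree has no infinite branch, as such a branch would be evaluated to $\mathbf f$. Its open leaves are true. Suppose a negative defined leaf $y$ were false. No infinite branch of the justification could pass through that node, since it would be evaluated to $y$. The subtree there would then have only finite branches, all ending in true facts, which makes $y$ true. So all leaves are true, and the remaining tree derives $a$ from the reduct.

*From a model to (a).* By the first fact above, it suffices to show that every true root fact $r$, of either sign, has a rule with a true body. Take a justification for $r$ of value $\mathbf t$, and a fact $y$ in its top rule's body. If $y$ is logical, it is true. Otherwise $y$ is a context literal, and we consider the excursion at $y$.

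By (B2), the branches of this excursion that do not end in a root fact have outcome $\mathbf t$. Suppose one ends in a false root fact $r'$. This is the second root fact on the branch, so any continuation dominated by the root would be evaluated to $r'$. There is thus no such continuation. By (B1), the subtree at $r'$ then has value $\mathbf t$, contradicting the falsity of $r'$. So the excursion has value $\mathbf t$. Since $\mathcal I$ is a model of the child, $y$ is true. ∎
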